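# The Worst-Case Error of the Deleted Estimate for Potential Function Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—The probability of error of a potential function rule is estimated by the deleted (leave-one-out) method from $n$ observations in $\mathbb R^d$ belonging to $M$ classes. We determine the order of the largest mean-square error of this estimate over all distributions. For the Gaussian and triangular potentials, the two cases left open by Devroye and Wagner, the order is $\min\{1,n^{-1/2}+d/n\}$, uniformly in the bandwidth and in $M$. Every nonincreasing radial potential has order $n^{-1/2}$ in fixed dimension. When the nonzero values of the potential lie within a factor $\rho^*$ of one another, the known bound of order $\rho^*(M-1)/\sqrt n$ is replaced by $14\sqrt{\rho^*/n}$, which is best possible up to a constant factor for $\rho^*\le n$.

## I. Introduction

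Let $(X,\theta)$ and $Z_i=(X_i,\theta_i)$, $i\ge1$, be independent and identically distributed (i.i.d.) in $\mathbb R^d\times\{1,\dots,M\}$, and let $D_n=(Z_1,\dots,Z_n)$. Given a nonnegative Borel function $K$, the *potential function rule* gives class $j$ the vote
$$\sum_{i=1}^n K(x,X_i,j)I_{[\theta_i=j]}$$
at the point $x$. Its decision $g_n(x,D_n)$ is the smallest $j$ whose vote is maximal. Write $D_{ni}$ for the sample without $Z_i$. The probability of error and its deleted estimate are
$$L_n=P[g_n(X,D_n)\ne\theta\mid D_n],\qquad L_n^D=\frac1n\sum_{i=1}^n I_{[g_{n-1}(X_i,D_{ni})\ne\theta_i]}.$$
Our subject is
$$\Delta_n=\sup E(L_n^D-L_n)^2, \tag{1}$$
where the supremum runs over all laws of $(X,\theta)$. By Chebyshev's inequality, $\Delta_n/\epsilon^2$ is a distribution-free bound for $P[|L_n^D-L_n|\ge\epsilon]$. We assume $n,M\ge2$. The letters $c,C$ denote positive absolute constants which may change from line to line.

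Let $\rho^*$ be the least $\rho\ge1$ for which $K$ takes its values in a set $\{0\}\cup[\alpha,\alpha\rho]$ with $\alpha>0$, and let $\rho^*=\infty$ if there is none. Building on Rogers and Wagner [2], Devroye and Wagner [1] proved that
$$\Delta_n\le\frac1{2n}+\frac{24\rho^*(M-1)}{\sqrt n}. \tag{2}$$
They asked whether such a result holds for the Gaussian and triangular potentials
$$e^{-\|x-y\|^2/2h^2}\qquad\text{and}\qquad\max\{0,\,1-\|x-y\|/h\}, \tag{3}$$
both of which have $\rho^*=\infty$.

The closest later result known to us is in Devroye, Györfi and Lugosi [3, ch. 24]. For two classes and a bounded kernel of compact support that stays away from zero near the origin, they obtain $\Delta_n=O(n^{-1/2})$ with a constant exponential in $d$. This covers the triangular potential in fixed dimension, but not the Gaussian. The method of [1] has also grown into a general theory of stability (Kearns and Ron [4], Bousquet and Elisseeff [5], Kumar *et al.* [6]), in which the stability of the rule is a hypothesis. Avelin and Viitasaari [7] treat a stabilized kernel regression estimate under assumptions on the distribution. Nachum, Urbanke and Weinberger [8] analyze cross-validation for the unweighted majority vote.

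The majority vote gives the basic lower bound, as observed in [1]. Suppose that $K(0,0,1)=K(0,0,2)>0$. Let $X=0$, and let $\theta$ be uniform on $\{1,2\}$. Then $L_n=1/2$, while $L_n^D=1$ if exactly $\lfloor n/2\rfloor$ of the labels are 1. Hence
$$\Delta_n\ge c/\sqrt n. \tag{4}$$

Our first result removes $M$ from (2) and finds the correct dependence on $\rho^*$.

**Theorem 1:** For every $K$,
$$\Delta_n\le14\sqrt{\rho^*/n}.$$
For each $\rho\ge1$, the potential $K(x,y,j)=\min\{\rho,1+\|y\|\}$ has $\rho^*=\rho$ and $\Delta_n\ge c\min\{1,\sqrt{\rho/n}\}$.

The main result concerns radial potentials. Let $\kappa_d$ be the constant in Besicovitch's covering theorem [9, ch. 2]: every finite family of closed balls in $\mathbb R^d$ has a subfamily that covers all the centers and covers no point more than $\kappa_d$ times.

**Theorem 2:** Let $K(x,y,j)=k(\|x-y\|)$, where the norm is Euclidean and $k:[0,\infty)\to[0,1]$ is nonincreasing with $k(0)=1$. Let $A$ be the least number such that $k(r)\le Ak(3r)$ for all $r$, with $A=\infty$ if there is none.

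a) In all cases,
$$\Delta_n\le C\sqrt{\min\{A,\kappa_d\}/n}.$$

b) Suppose that, for some $a,r_0>0$ and $\rho\ge1$,
$$k(r_0)\ge1/\rho\quad\text{and}\quad r^ak(r)\text{ is nonincreasing on }[r_0,\infty). \tag{5}$$
Then, with $C_a$ depending only on $a$,
$$\Delta_n\le C\sqrt{\rho/n}+C_a\,d/n.$$

c) If $k$ is continuous, tends to zero at infinity, and has $A=\infty$, then
$$\Delta_n\ge c\min\{1,\,n^{-1/2}+d/n\}.$$

Both potentials in (3) are continuous and have $A=\infty$. They satisfy (5) with $a=1$ and $\rho=2$, taking $r_0=h$ and $r_0=h/2$ respectively. This answers the question of [1] as follows.

**Corollary:** For either potential in (3), and for all $n$, $d$, $M$ and $h>0$,
$$c\min\Big\{1,\frac1{\sqrt n}+\frac dn\Big\}\le\Delta_n\le C\min\Big\{1,\frac1{\sqrt n}+\frac dn\Big\}.$$

Thus the dimension does not affect the order of the error until it exceeds $\sqrt n$, and the deleted estimate is uniformly consistent exactly when $d=o(n)$.

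More generally, Theorem 2 and (4) give the joint order in $n$ and $d$ for every continuous $k$ satisfying (5), up to constants depending only on $k$. If $A<\infty$, as for $k(r)=1/(1+r^2)$, the order is $n^{-1/2}$ in all dimensions. If $A=\infty$, it is the order in the corollary.

The argument of [1] bounds (1) through the probability that one more observation changes the decision at $X$. This cannot yield the corollary, since the example used for part c) makes that probability at least $c\sqrt{d/n}$. We instead isolate the points at which *most* new observations change the decision, and estimate the probability that two given points both have this property. The dimension enters through the rank of a matrix of squared distances.

## II. Proofs

Six lemmas precede the proofs of the theorems. The first three hold for every $K$. Lemma 1 uses random signs in the manner of Peres [10] and of Siegmund-Schultze and von Weizsäcker [11].

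**Lemma 1:** Let $D_n'$ be $D_n$ with one observation replaced by an independent copy. For all $x$ and all $n\ge1$,
$$P[g_n(x,D_n)\ne g_n(x,D_n')]\le2/\sqrt n.$$

*Proof:* Draw $2n$ independent observations $Z_i^{+},Z_i^{-}$, $1\le i\le n$, and condition on them. Let $s$ be uniform on $\{-1,1\}^n$. Let $f_j(s)$ be the indicator that the sample $(Z_i^{s_i})_{i\le n}$ gives the decision $j$ at $x$, and let $J_i$ be the set of labels of $Z_i^+$ and $Z_i^-$.

Reversing $s_i$ affects only the votes of the classes in $J_i$. If it changes the decision, then the old or the new decision lies in $J_i$.

For $j\in J_i$, the function $f_j$ is monotone in $s_i$, in a direction that does not depend on the other signs. Indeed, if the two labels differ, the observation labeled $j$ is the more favorable to $j$. If they agree, the observation with the larger weight is. Reversing $s_i$ therefore changes $f_j$ with probability $2|Es_if_j|$.

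Bessel's inequality, applied to the odd part of $f_j$, gives
$$\sum_j\sum_i(Es_if_j)^2\le\sum_j\tfrac14E\big(f_j(s)-f_j(-s)\big)^2\le\sum_j\tfrac12Ef_j=\tfrac12.$$
Consequently
$$\sum_iP[\text{reversing }s_i\text{ changes the decision}]\le2\sum_i\sum_{j\in J_i}|Es_if_j|\le2\sqrt{2n}\sqrt{1/2}=2\sqrt n.$$
When the conditioning is removed, each term on the left becomes the probability in the lemma. ∎

Let $\mu$ be the law of $X$. Let $*$ denote a class of largest probability, and put $\delta=P[\theta\ne*]$. Abbreviate $g_n(x,D_n)$ to $g_n(x)$, and put $\pi_j(x)=P[g_n(x)=j\mid D_{n-1}]$. Define the random sets
$$F=\{x:g_n(x)\ne g_{n-1}(x)\},\qquad\Gamma=\{x:g_{n-1}(x)\ne*,\ \pi_*(x)>1/2\}.$$
We shall often use the fact that a new observation can change a decision only to its own label.

**Lemma 2:** With $\|\cdot\|_2$ denoting the $L^2$ norm,
$$E\mu(F\setminus\Gamma)\le4/\sqrt n, \tag{6}$$
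$$\|L_n^D-L_n\|_2\le\sqrt{5/4}\;n^{-1/4}+\|\mu(F)\|_2, \tag{7}$$
$$E(L_n^D-L_n)^2\le19/\sqrt n+2E[\mu(\Gamma)^2]. \tag{8}$$

*Proof:* If $j\ne g_{n-1}(x)$, then $\pi_j(x)\le P[\theta=j]$, which is at most $1/2$ unless $j=*$. So for $x\notin\Gamma$ we have $\pi_j(x)\le1/2$ for every $j\ne g_{n-1}(x)$, and
$$P[x\in F\mid D_{n-1}]=\sum_{j\ne g_{n-1}(x)}\pi_j(x)\le2\sum_j\pi_j(x)(1-\pi_j(x)).$$
The expectation of the last sum is the probability in Lemma 1. This proves (6).

For (7) we use a covariance calculation of the kind found in [6]. Let $E_i$ denote integration over $Z_i$ alone. These operators are commuting orthogonal projections in $L^2$. Put
$$e_i=I_{[g_{n-1}(X_i,D_{ni})\ne\theta_i]},\qquad\xi_i=(1-E_i)e_i.$$
Then $E\xi_i^2\le1/4$. With $Q=(1-E_1)(1-E_2)$, symmetry and Lemma 1 give
$$E\xi_1\xi_2=E[(Qe_1)(Qe_2)]\le\|(1-E_2)e_1\|_2^2\le1/\sqrt{n-1},$$
because the squared norm is half the probability that $e_1$ changes when $Z_2$ is resampled. Hence
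$$E\Big(\frac1n\sum_i\xi_i\Big)^2\le\frac1{4n}+\frac{\sqrt{n-1}}n\le\frac5{4\sqrt n}.$$
Now
$$L_n^D-L_n=\frac1n\sum_i\xi_i+\frac1n\sum_i(E_ie_i-L_n).$$
Each $E_ie_i-L_n$ is distributed as $L_{n-1}-L_n$, whose absolute value is at most $\mu(F)$. The triangle inequality gives (7).

Finally, $\mu(F)^2\le\mu(\Gamma)^2+2\mu(F\setminus\Gamma)$, so (8) follows from (6) and (7). ∎

Put $Y_i(x)=K(x,X_i,*)I_{[\theta_i=*]}$, and let $b(x)$ be the smallest median of $Y_1(x)$. In the sample $D_{n-1}$, the vote for $*$ is $S(x)=\sum_{i<n}Y_i(x)$. Let $W(x)$ be the largest of the other votes in that sample.

If $x\in\Gamma$, then, given $D_{n-1}$, the events $[g_n(x)=*]$ and $[Y_n(x)\le b(x)]$ must intersect. Thus some weight in $(0,b(x)]$ suffices to change the decision to $*$, and
$$x\in\Gamma\quad\Longrightarrow\quad b(x)>0\ \text{ and }\ W(x)-b(x)\le S(x)\le W(x). \tag{9}$$
Write $q(x)=P[x\in\Gamma]$ and $\zeta(x)=P[g_n(x)\ne*]$.

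**Lemma 3:** If $\delta>0$, then
$$q(x)\le2\sqrt{\frac{\zeta(x)(1-\zeta(x))}{n\delta}}\le\frac1{\sqrt{n\delta}}. \tag{10}$$
If $K\le1$ and $b(x)>0$, then, whatever the value of $\delta$,
$$q(x)\le\sqrt{\frac6{n\,b(x)}}. \tag{11}$$

*Proof:* Let $f=I_{[g_n(x)=*]}$, $f_0=I_{[g_{n-1}(x)=*]}$ and $\eta_i=I_{[\theta_i=*]}-(1-\delta)$. The variable $(f-f_0)\eta_n$ is nonnegative, and it equals $\delta$ when $f>f_0$. Also $Ef_0\eta_n=0$ and $P[f>f_0]\ge q(x)/2$. By symmetry and the Cauchy–Schwarz inequality,
$$\tfrac12n\delta\,q(x)\le nEf\eta_n=\operatorname{cov}\Big(f,\sum_{i\le n}\eta_i\Big)\le\sqrt{\zeta(x)(1-\zeta(x))\,n\delta}.$$
This proves (10), and hence (11) when $\delta>b(x)/4$.

Suppose $\delta\le b(x)/4$, and put $m=EY_1(x)$. Then $m\ge b(x)/2\ge2\delta$. Since $K\le1$,
$$S(x)-W(x)\ge\sum_{i<n}\big(Y_i(x)-I_{[\theta_i\ne*]}\big).$$
Each summand has mean at least $m/2$ and second moment at most $3m/2$. The ratio $u$ of the variance of the sum to its squared mean therefore satisfies
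$$u\le\frac6{(n-1)m}\le\frac{24}{n\,b(x)}.$$
By (9) and the one-sided Chebyshev inequality, $q(x)\le u/(1+u)\le\sqrt u/2$. ∎

From now on, $\omega(t)=\min\{1,t^2\}$. In one dimension the next lemma is a standard form of the Kolmogorov–Rogozin inequality (Esseen [12]). In two dimensions it is a variant of bounds of Esseen and of Halász [13]. We include the proof because we need the two scales $\lambda_1$ and $\lambda_2$ to appear separately.

**Lemma 4:** Let $V_1,V_2,\dots$ be i.i.d. in $\mathbb R^l$, where $l=1$ or $2$. Put $V=V_1-V_2$ and
$$\lambda_1=E\omega(\|V\|),\qquad\lambda_2=\inf_{\|e\|=1}E\omega(e\cdot V).$$
For every $N\ge0$ and every closed cube $B$ of side 1,
$$P\Big[\sum_{i=1}^NV_i\in B\Big]\le C\prod_{j=1}^l\big((N+1)\lambda_j\big)^{-1/2}.$$

*Proof:* Since $\lambda_j\le1$, we may assume that $N\ge1$. We may also assume that the $\lambda_j$ are positive. We first show that, for real random variables $w,\varphi$ and for $\Lambda>0$,
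$$\int_{-1}^1\exp\{-\Lambda E[1-\cos(tw+\varphi)]\}\,dt\le C\big(\Lambda E\omega(w)\big)^{-1/2}. \tag{12}$$

For constant $w\ne0$ and $\varphi$, substitute $s=tw+\varphi$. The range of $s$ is covered by at most $2\max\{1,|w|\}$ periods, and the integral of $e^{-\Lambda(1-\cos s)}$ over a period is at most $C\Lambda^{-1/2}$. Dividing by $|w|$ gives (12).

In general, let $\lambda=E\omega(w)>0$, and let $E'$ be expectation under the density $\omega(w)/\lambda$. By Jensen's inequality, the integrand in (12) is at most
$$E'\exp\Big\{-\frac{\Lambda\lambda}{\omega(w)}\big(1-\cos(tw+\varphi)\big)\Big\}.$$
The constant case now gives (12).

Esseen's inequality ([12]; see also [14, Lemma 7.17]) states that a random vector in $\mathbb R^l$, $l\le 2$, falls in $B$ with probability at most $C$ times the integral, over the unit ball, of the modulus of its characteristic function. Put $\psi(u)=E[1-\cos(u\cdot V)]=1-|Ee^{iu\cdot V_1}|^2$. The probability in the lemma is then at most
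$$C\int_{\|u\|\le1}e^{-N\psi(u)/2}\,du.$$
For $l=1$, apply (12).

For $l=2$, split the integrand into two factors $e^{-N\psi/4}$ and apply the same Jensen step to the first, with density $\omega(\|V\|)/\lambda_1$. The integral is at most
$$\sup_{v\ne0}\int_{\|u\|\le1}\exp\Big\{-\frac{N\lambda_1}{4\omega(\|v\|)}\big(1-\cos(u\cdot v)\big)\Big\}\,e^{-N\psi(u)/4}\,du.$$
Write $u=sv/\|v\|+te$, where $e$ is a unit vector orthogonal to $v$, and enlarge the domain to $|s|,|t|\le1$. The first factor does not depend on $t$. By (12), the integral of the second factor over $t$ is at most $C(N\lambda_2)^{-1/2}$ for each $s$. By (12) again, the integral of the first factor over $s$ is at most $C(N\lambda_1)^{-1/2}$. ∎

The next lemma is a truncated form of the familiar fact that a matrix close to the identity has large rank (see Alon [15]).

**Lemma 5:** Let $G(x,y)$ be measurable with $G(x,x)=1$. Suppose that every finite matrix $(G(x_i,x_j))$ has rank at most $r$, a positive integer. Then, for i.i.d. points $\xi_1,\xi_2$,
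$$E\omega(G(\xi_1,\xi_2))\ge\frac1{9r}.$$

*Proof:* Take $3r$ i.i.d. points, and let $Q=\sum_{i\ne j}\omega(G(\xi_i,\xi_j))$. It suffices to show that $Q>r$ always.

Suppose $Q\le r$. Then at most $r$ off-diagonal entries exceed 1 in absolute value. Delete one index for each such entry. What remains is a principal submatrix of order $m\ge2r$, with trace $m$ and with sum of squared entries at most $m+r$. For any real square matrix, the squared trace is at most the rank times the sum of squared entries. Thus $m^2\le r(m+r)\le3m^2/4$, a contradiction. ∎

For the last lemma, assume the hypotheses of Theorem 2b), and assume that $\delta\le1/4$. Let $\nu$ be the law of $X$ given $\theta=*$. For a real Borel function $f$, put
$$\sigma(f)=\iint\omega\big(f(y)-f(y')\big)\,\nu(dy)\,\nu(dy').$$
When $b(x)>0$, define
$$U_x(y)=\frac{k(\|x-y\|)}{b(x)},\qquad\sigma_x=\sigma(U_x),\qquad T_x=\{y:|U_x(y)-1|\le1/10\}.$$

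Since $b(x)$ is a median and $\delta\le1/4$, we have $\nu[U_x\ge1]\ge1/2$ and $\nu[U_x\le1]\ge1/3$. For each $y\notin T_x$, the points $y'$ with $|U_x(y)-U_x(y')|>1/10$ therefore have measure at least $1/3$. Hence
$$\nu(T_x^c)\le300\,\sigma_x. \tag{13}$$
Let
$$H=\{x:\ 0<b(x)<1/(2\rho),\ \sigma_x\le1/1200\}.$$
By (13), $\nu(T_x)\ge3/4$ for $x\in H$.

**Lemma 6:** Let $f$ be a real Borel function such that $T=\{y:|f(y)|\le1/10\}$ has $\nu(T)\ge3/4$. Then, for every $t>0$,
$$\nu\Big\{x\in H\cap T:\ \inf_{|\beta|\le1}\sigma(U_x-\beta f)<t\Big\}\le C_a\,d\,t.$$

*Proof:* We first invert $k$. For $0<u<1/\rho$, let $r(u)=\sup\{s:k(s)\ge u\}$. By (5), $r_0\le r(u)<\infty$. Also $k$ is strictly decreasing beyond $r_0$ as long as it is positive, so
$$r(k(s))=s\qquad\text{whenever }0<k(s)<1/\rho. \tag{14}$$
If $0<u'\le u$ and $s>r(u)$, then (5) gives $k(s(u/u')^{1/a})\le k(s)u'/u<u'$. It follows that
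$$r(u)\le r(u')\le(u/u')^{1/a}r(u).$$
In other words, $\log r(u)$ is a Lipschitz function of $\log u$ with constant $1/a$.

For $x\in H$, put $R_x(u)=r(b(x)u)^2$. With $\gamma=\max\{10,(4/a)4^{2/a}\}$, we obtain
$$|R_x(u)-R_x(v)|\le\gamma\,|u-v|\,R_x(w),\qquad u,v,w\in[1/2,2]. \tag{15}$$

Let $B$ be the set in the lemma. We may assume that $\nu(B)>0$ and $t\le1/400$. For each $x\in B$, Fubini's theorem provides $\alpha(x)\in\mathbb R$ and $\beta(x)\in[-1,1]$ with
$$\int\omega\big(U_x(y)-\alpha(x)-\beta(x)f(y)\big)\,\nu(dy)<t. \tag{16}$$
The integral is continuous in $(\alpha,\beta)$. We may therefore take the first admissible rational pair in a fixed enumeration, which makes the choice measurable.

The sets $T_x$, $T$ and $\{|U_x-\alpha(x)-\beta(x)f|\le1/10\}$ each have measure at least $3/4$. Evaluating at a common point shows that $|\alpha(x)-1|\le3/10$.

Let $m=d+3+\lceil72\gamma^2\rceil$, and let $\bar f$ be $f$ rounded toward zero to a multiple of $1/m$. For $x,y\in B$, define
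$$v(x,y)=\alpha(x)+\beta(x)\bar f(y),\qquad G(x,y)=\frac{R_x(v(x,y))-\|x-y\|^2}{R_x(v(x,x))}.$$
Since $B\subset T$, we have $v(x,y)\in[0.6,1.4]$. Clearly $G(x,x)=1$.

A matrix of squared distances in $\mathbb R^d$ has rank at most $d+2$. The term $R_x(v(x,y))$ depends on $y$ only through $\bar f(y)$, which takes at most $1+m/5$ values on $B$. The denominator only rescales rows. Thus every matrix formed from $G$ has rank at most $2m$.

Put $e=U_x(y)-v(x,y)$. If $|e|\le1/10$, then $U_x(y)\in[1/2,3/2]$. In that case (14) gives $\|x-y\|^2=R_x(U_x(y))$, and (15) gives $|G(x,y)|\le\gamma|e|$. If $|e|>1/10$, then $\gamma^2\omega(e)\ge1$. In either case,
$$\omega(G(x,y))\le\gamma^2\omega(e)\le2\gamma^2\Big(\omega\big(U_x(y)-\alpha(x)-\beta(x)f(y)\big)+m^{-2}\Big).$$
Apply Lemma 5 to points drawn from $\nu$ conditioned on $B$. By (16) and the choice of $m$,
$$\frac1{18m}\le\frac{2\gamma^2t}{\nu(B)}+\frac{2\gamma^2}{m^2}\le\frac{2\gamma^2t}{\nu(B)}+\frac1{36m}.$$
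Hence $\nu(B)\le72\gamma^2mt\le C_a\,d\,t$. ∎

**Proof of Theorem 1:** Assume $\rho^*<\infty$, and scale $K$ so that its values lie in $\{0\}\cup[1/\rho^*,1]$. Then either $b(x)=0$ or $b(x)\ge1/\rho^*$. By (6), (9) and (11),
$$E[\mu(F)^2]\le E\mu(F)\le(4+\sqrt6)\sqrt{\rho^*/n}.$$
The upper bound follows from (7), because $\big(\sqrt{5/4}+\sqrt{4+\sqrt6}\,\big)^2<14$.

For $\rho<2$, the lower bound follows from (4). For $\rho\ge2$, put $m=\lceil n/(\rho+1)\rceil\le n/2$ and $w=(n-m)/m\in[1,\rho]$. Place class 1 at the origin and class 2 at a point of norm $w-1$, with probabilities $1-m/n$ and $m/n$.

By Stirling's formula, exactly $m$ labels equal 2 with probability at least $c/\sqrt m$. The two votes are then equal everywhere, so $L_n=m/n\le1/2$. Deleting any observation makes its class lose, so $L_n^D=1$. Since $m\le2\max\{1,n/\rho\}$, the lower bound follows. ∎

**Proof of Theorem 2a):** By (8), it suffices to bound $E\mu(\Gamma)$. By (9), only points with $b(x)>0$ matter, and at these points $P[Y_1(x)=0]\le1/2$. If $\delta\le n^{-2}$, then $q(x)\le n\delta+2^{-(n-1)}\le2/n$. Assume therefore that $\delta>n^{-2}$, and put $\kappa=\min\{A,\kappa_d\}$.

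We combine counting with exchangeability, as in Stone [16]. Fix $Z_1,\dots,Z_{n+1}$. Let $N(B)$ be the number of indices $l$ with $X_l\in B$, and let $N'(B)$ be the number of these with $\theta_l\ne*$. Call $i$ *exposed* if
$$\sum_{l\ne i}k(\|X_i-X_l\|)I_{[\theta_l\ne*]}\ \ge\ \frac12\sum_{l\ne i}k(\|X_i-X_l\|)\ >\ 0.$$
We claim that at most $3\kappa N'(\mathbb R^d)$ indices are exposed.

Let $(\lambda,A')$ be either $(1,1)$ or, if $A<\infty$, $(3,A)$. In both cases $k(r/\lambda)\le A'k(r)$. For an exposed $i$ and $0<t<1$, let $B_t=\{y:k(\|X_i-y\|)>t\}$, and let $\lambda B_t$ be its dilation about $X_i$. Then
$$\int_0^1\big(N(\lambda B_t)-1\big)\,dt=\sum_{l\ne i}k(\|X_i-X_l\|/\lambda)\le2A'\int_0^1N'(B_t)\,dt,$$
and the right side is positive. So for some $t$ we have both $N'(B_t)\ge1$ and $N(\lambda B_t)-1\le2A'N'(B_t)$.

Replace this $B_t$ by the smallest closed ball about $X_i$ containing the same sample points, and then increase its radius slightly. We obtain a closed ball $B^{(i)}$ of positive radius, centered at $X_i$, with
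$$N(\lambda B^{(i)})\le3A'N'(B^{(i)}).$$
For $\lambda=1$, sum this inequality over a subfamily given by Besicovitch's theorem. For $\lambda=3$, sum it over a disjoint subfamily whose triples cover all the balls, chosen greedily in order of decreasing radius (Vitali's lemma). These two sums prove the claim.

By exchangeability, the index $n+1$ is exposed with probability at most $3\kappa\delta$. If $g_n(X_{n+1})\ne*$, then either $n+1$ is exposed or all votes at $X_{n+1}$ vanish. Hence
$$\int_{\{b>0\}}\zeta\,d\mu\le3\kappa\delta+2^{-n}\le5\kappa\delta.$$
Now (10) and Jensen's inequality give $E\mu(\Gamma)\le2\sqrt{5\kappa/n}$. ∎

**Proof of Theorem 2b):** If $\delta>1/4$, the result follows from (8) and (10). Assume $\delta\le1/4$, and use the notation introduced before Lemma 6.

Condition on $\theta_1,\dots,\theta_{n-1}$ and on those $X_i$, $i<n$, whose label is not $*$. This fixes $W$. The remaining $N$ points are i.i.d. with law $\nu$, and $S(x)/b(x)$ is the sum of $U_x$ over them. The number $N$ is binomial with parameters $n-1$ and $1-\delta$, so $E(N+1)^{-1}\le4/(3n)$. For $b(x)>0$, (9) and Lemma 4 with $l=1$ give
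$$q(x)\le C(n\sigma_x)^{-1/2}. \tag{17}$$

For $x,z\in H$, apply Lemma 4 with $l=2$ to the vector $(U_x,U_z)$. Put
$$\tau(x,z)=\inf_{|\beta|\le1}\sigma(U_x-\beta U_z).$$
We have $\lambda_1\ge\max\{\sigma_x,\sigma_z\}\ge\sqrt{\sigma_x\sigma_z}$. A unit vector in the plane has a coordinate whose square is at least $1/2$, and $\omega(st)\ge s^2\omega(t)$ for $|s|\le1$. Hence $\lambda_2\ge\frac12\min\{\tau(x,z),\tau(z,x)\}$. It follows that
$$P[x\in\Gamma,\ z\in\Gamma]\le\frac Cn(\sigma_x\sigma_z)^{-1/4}\big(\tau(x,z)^{-1/2}+\tau(z,x)^{-1/2}\big). \tag{18}$$

Write $\mu=(1-\delta)\nu+\delta\nu'$, with $\nu'$ a probability measure. Then
$$\mu(\Gamma)^2\le3\delta\nu'(\Gamma)+3\nu(\Gamma\setminus H)+3\nu(\Gamma\cap H)^2. \tag{19}$$
By (10), $\delta E\nu'(\Gamma)\le n^{-1/2}$. If $x\notin H$, then $b(x)=0$, or $b(x)\ge1/(2\rho)$, or $\sigma_x>1/1200$. Using (9), (11) and (17) in these three cases, we get $E\nu(\Gamma\setminus H)\le C\sqrt{\rho/n}$.

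It remains to bound
$$E[\nu(\Gamma\cap H)^2]=\iint_{H\times H}P[x\in\Gamma,\ z\in\Gamma]\,\nu(dx)\,\nu(dz).$$
Let $\Omega=\{(x,z)\in H\times H:x\in T_z,\ z\in T_x\}$. By (13) and (17), the pairs outside $\Omega$ contribute at most
$$2\int_H\nu(T_x^c)\,q(x)\,\nu(dx)\le C/\sqrt n.$$

For the pairs in $\Omega$ we use the following observation. If $g\ge0$ on a set $B$ and $\nu\{x\in B:g(x)<t\}\le Dt$ for all $t>0$, then
$$\int_Bg^{-3/4}\,d\nu\le\int_0^\infty\min\{1,Ds^{-4/3}\}\,ds=4D^{3/4}.$$
Apply Lemma 6 first with $f=0$, and then with $f=U_z-1$ for $z\in H$. Since $\sigma$ is unaffected by additive constants, we find
$$\int_H\sigma_x^{-3/4}\,\nu(dx)\le4(C_ad)^{3/4},\qquad\int_{H\cap T_z}\tau(x,z)^{-3/4}\,\nu(dx)\le4(C_ad)^{3/4}.$$
By (18), the symmetry of $\Omega$, and Hölder's inequality with exponents $3$ and $3/2$, the pairs in $\Omega$ contribute at most
$$\frac Cn\Big(\iint_{H\times H}(\sigma_x\sigma_z)^{-3/4}\,d\nu\,d\nu\Big)^{1/3}\Big(\iint_\Omega\tau(x,z)^{-3/4}\,d\nu\,d\nu\Big)^{2/3}\le\frac{C\,C_a\,d}n.$$
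Substitution in (19) and (8) completes the proof. ∎

**Proof of Theorem 2c):** Let $m=\min\{n,\lfloor d/3\rfloor\}$, and let $m_0$ be a large absolute constant. Note that $\min\{1,d/n\}\le3(m+1)/n$. In view of (4), it suffices to prove $\Delta_n\ge cm/n$ when $m\ge m_0\sqrt n$. Since $EL_n^D=EL_{n-1}$, it is enough to find a distribution with
$$EL_{n-1}-EL_n\ge c\sqrt{m/n}. \tag{20}$$

The inequality $k(2R)\le(n+\frac12)k(\sqrt6R)$ cannot hold for all $R$. Otherwise six iterations would give $A<\infty$, because $(\sqrt6/2)^6>3$. So it fails at some $R_1$, while it holds strictly at $0$. By continuity, there is an $R\in(0,R_1)$ with
$$k(2R)=(n+\tfrac12)k_0,\qquad k_0=k(\sqrt6R).$$
Here $k_0>0$, since $k(2R)\ge k(2R_1)>0$.

Let $e_1,\dots,e_{3m}$ be orthonormal, and put
$$\mathcal X=\{R(e_i+e_{m+j}+e_{2m+l}):1\le i,j,l\le m\}.$$
Two points of $\mathcal X$ are at distance $\sqrt6R$ if they share no basis vector, and at distance $2R$ if they share exactly one.

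The point $-s\sum_ie_i$ is equidistant from all points of $\mathcal X$. As $s$ increases from 0, the common distance increases continuously from $\sqrt3R$ to infinity. Hence there is a point $o$ with
$$k(\|x-o\|)=(n-\tfrac32)k_0\qquad\text{for all }x\in\mathcal X.$$

Let class 1 have probability $1-\delta$ and be uniform on $\mathcal X$. Let class 2 have probability $\delta$ and be concentrated at $o$. Choose $\delta$ so that
$$\delta=(1-\delta)\,3(m-1)^2/m^3.$$
For large $m_0$ we have $2/m\le\delta\le3/m$ and $*=1$.

Fix $x\in\mathcal X$. Give an observation the score $-1$ if it has label 2. Give it the score $0$ or $1$ if it has label 1 and shares that many basis vectors with $x$. All other observations are left unscored. An observation is unscored with probability at most $3/m^2$, and the scores $1$ and $-1$ each have probability $\delta$. An observation of score $s$ adds exactly
$$k_0\big(1+(n-\tfrac12)s\big)$$
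to the vote for class 1 minus the vote for class 2 at $x$.

Consider the event $\mathcal E$ that $Z_1,\dots,Z_{n-1}$ are all scored, that their scores sum to $-1$, and that $Z_n$ has score $0$. On $\mathcal E$ the difference of the votes is $-k_0/2$ for $D_{n-1}$ and $k_0/2$ for $D_n$. Thus $g_{n-1}(x)=2$ and $g_n(x)=1$.

The first $n-1$ observations are all scored with probability at least $1-3n/m^2\ge1/2$. Given this, their scores are i.i.d. and symmetric. The number $J$ of nonzero scores is binomial with parameters $n-1$ and some $p\in[4/m,8/m]$. Since $m\le n$ and $p\le1/2$,
$$P[J\text{ is odd}]=\tfrac12\big(1-(1-2p)^{n-1}\big)\ge\tfrac12(1-e^{-4}),\qquad P[J>32n/m]\le\tfrac14.$$
Given an odd value of $J$, the scores sum to $-1$ with probability at least $c/\sqrt J$. Finally, $Z_n$ has score $0$ with probability at least $1/2$. Therefore $P(\mathcal E)\ge c\sqrt{m/n}$ for every $x\in\mathcal X$, and
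$$P[g_{n-1}(X)\ne\theta,\ g_n(X)=\theta]\ge c\sqrt{m/n}.$$

In the other direction, suppose that $g_{n-1}(X)=\theta\ne g_n(X)$. Then $X\in F$, and $X\in\Gamma$ is possible only if $\theta=2$. By (6) and (10), this event has probability at most
$$4/\sqrt n+\delta\,q(o)\le5/\sqrt n.$$
Thus $EL_{n-1}-EL_n\ge(c\sqrt m-5)/\sqrt n$, where $c$ does not depend on $m_0$. Taking $m_0$ large gives (20). ∎

## III. Remarks

The linear dependence on $d$ in Theorem 2b) does not hold uniformly over all nonincreasing $k$. For $n\ge3$, let $k=1$ on $[0,1]$ and $k=1/(n-\frac32)$ elsewhere. In a dimension $d=O(\log n)$ one can find $n^2$ unit vectors with mutual distances greater than 1, for example by normalizing random sign vectors. Let class 1 be uniform on these vectors, and put class 2 at the origin with probability $1/n$.

With probability at least $c$, the sample contains the origin once and has no repeated point. In that case $L_n^D=1$ and $L_n\le1/n$, so $\Delta_n\ge c$. A bound $C(d)/\sqrt n$ valid for all nonincreasing $k$ must therefore have $C(d)$ at least exponential in $d$. Since $A=n-\frac32$ here, the example also shows that the power of $A$ in Theorem 2a) cannot be lowered.

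All of the difficulty comes from distributions in which one class predominates. For an arbitrary nonnegative $K$, (8) and (10) give
$$E(L_n^D-L_n)^2\le\frac{19}{\sqrt n}+\frac2{\sqrt{n\,(1-\max_jP[\theta=j])}}.$$
If no class has probability above $1/2$, then $\Gamma$ is empty and the second term can be omitted.

The sharpness claimed in this paper concerns the mean-square error (1), up to constant factors. We do not claim that the tail bound $\Delta_n/\epsilon^2$ has the best dependence on $\epsilon$. The bandwidth may depend on $n$ and $d$ in any way, provided the same value is used for $D_n$ and for each $D_{ni}$. Bandwidths chosen from the sample are not covered.
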